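# Sharp error exponents of the two-step ROF method with wavelet packets for periodic textures

Claude

*Autonomous unpublished manuscript*

**Keywords:** Total variation; Image denoising; Wavelet packets; Periodic textures; Lower bounds

**Abstract.** Jia, Zhao, and Zhao proposed to denoise a textured image by solving the ROF model once for the image and once more for each wavelet packet subimage of the residual. We analyze this method on $N\times N$ images that are the sum of a cartoon and a texture of fixed period, in Gaussian noise of fixed variance. For every orthogonal filter of finite length and full packet decompositions, the worst-case mean square error under the best depth and parameters is $N^{-\kappa}$ up to logarithmic factors, with an explicit exponent $\kappa$. The minimax exponent is $1$. For Daubechies filters, $\kappa=1$ exactly when the period is a power of two. For the Haar filter and period three, $\kappa=0.095\ldots$. Every orthogonal filter of length $L\ge4$ has a period with $\kappa\le1-1/(2\lceil\log_2L\rceil-1)$, and this loss is asymptotically sharp as $L\to\infty$.

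## 1. Introduction

The total variation model of Rudin, Osher, and Fatemi (ROF) [14] preserves edges but tends to remove texture. Jia, Zhao, and Zhao [10] proved that the Bregman method converges for this model, and they proposed a two-step method to recover the lost texture. Their motivation was that two Haar packet steps turn any sequence of period 4 into constants. In this paper we determine what happens for other periods, and how much can be gained by changing the parameters, the depth, or the filter.

An image of side $m$ is a real function on $\Omega_m:=\{0,\dots,m-1\}^2$. We write $\|u\|$ for its Euclidean norm and $\bar u$ for its mean. Let $\nabla u(j)\in\mathbb R^2$ be the pair of backward differences at the pixel $j$, where a difference that would leave the grid is set to $0$. Put
$$\mathrm{TV}(u):=\sum_j|\nabla u(j)|,$$
where $|\cdot|$ is the $\ell_1$ norm (anisotropic model) or the $\ell_2$ norm (isotropic model). All our results hold for both. For $\alpha\ge0$ let
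$$R_\alpha f:=\arg\min_u\Big[\alpha\,\mathrm{TV}(u)+\tfrac12\|u-f\|^2\Big],\qquad P_\alpha f:=f-R_\alpha f .$$
For an image $f$ of side $N=2^n$, the two-step method is as follows.

1. Compute $g:=R_\alpha f$ and $v:=f-g$.
2. Split $v$ into $4^k$ subimages $v_\nu$ by $k$ orthogonal wavelet packet steps, and compute $w_\nu:=R_{\beta_\nu}v_\nu$.
3. Assemble $w$ from the $w_\nu$ and return $\hat u:=g+w$.

In [10], $k=3$, $\beta_\nu=1/\mu$, and $\alpha=1/(0.8\mu)$. We assume that the ROF problems are solved exactly.

Fix $B,\sigma>0$ and an integer $q\ge1$. Let $\mathcal U$ be the class of images $u=u_0+t$, where the cartoon $u_0$ satisfies $\mathrm{TV}(u_0)\le BN$, and the texture $t$ has period $q$ in each variable and satisfies $\|t\|_\infty\le B$. We observe $f=u+z$, where the $z(j)$ are independent $N(0,\sigma^2)$ variables.

For cartoons alone, Hütter and Rigollet [9] and Sadhanala, Wang, and Tibshirani [15] showed that the ROF model attains the minimax mean square error $N^{-1}$, up to logarithmic factors. Finer results for piecewise constant images are given in [18]. These results do not give a vanishing error for nonconstant periodic textures, whose total variation has order $N^2$. We know of no earlier error analysis of the two-step method.

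Section 2 collects properties of $P_\alpha$. In Section 3 we attach a number $\gamma_q\in[0,1]$ to the filter and the period, and in Section 4 we prove general error bounds. In Section 5 we deduce that, for large $N$,
$$\frac{c\,N^{-\kappa_q}}{\log^3N}\le\inf_{k,\alpha,(\beta_\nu)}\ \sup_{u\in\mathcal U}\frac{\mathbb E\|\hat u-u\|^2}{N^2}\le C N^{-\kappa_q}\log^3N,\qquad \kappa_q:=\frac{2\gamma_q}{1+\gamma_q},\tag{1.1}$$
whereas the minimax exponent on $\mathcal U$ is still $1$. When $\kappa_q<1$, the lower bound holds for a single plane wave, even if the depth and all parameters are chosen after seeing both $f$ and $u$. In Section 6 we show that every orthogonal filter of finite length has a period with $\kappa_q<1$, and we find the smallest possible loss asymptotically in the filter length.

Throughout, $c$ and $C$ denote positive constants that may depend on $q$, $B$, $\sigma$, the filter, and other data fixed in a statement. They never depend on $N$ or on the parameters $\alpha,\beta_\nu$. We use the following standard facts [3]: if $F$ is a $b$-Lipschitz function of $z$, then
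$$\operatorname{Var}F\le b^2\sigma^2,\qquad \mathbb P(F\le\mathbb EF-x)\le\exp\big(-x^2/(2b^2\sigma^2)\big)\quad(x>0).\tag{1.2}$$

## 2. Minimization and projection

In this section we record deterministic properties of the ROF model, using the dual description of Meyer [11] and Chambolle [4].

Let $|\cdot|_*$ be the norm dual to $|\cdot|$, and let
$$K:=\{\nabla^Tp:\ |p(j)|_*\le1\text{ for all }j\}.$$
Then TV is the support function of $K$, and $P_\alpha$ is the orthogonal projection onto $\alpha K$. Call $p$ a *certificate* for $w$ if $|p(j)|_*\le1$ and $p(j)\cdot\nabla w(j)=|\nabla w(j)|$ at every pixel. The optimality condition reads
$$w=R_\alpha f\iff f-w=\alpha\nabla^Tp\ \text{ for some certificate $p$ for $w$.}\tag{2.1}$$
In particular, $P_\alpha$ is firmly nonexpansive, $P_\alpha0=0$, and $P_\alpha f$ is unchanged when a constant is added to $f$. Moreover, $P_\alpha f$ has sum zero and $\|P_\alpha f\|_\infty\le4\alpha$.

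**Lemma 1.** *Suppose that $y$ vanishes outside a disjoint union of squares of side $s$ and has sum zero on each of them. Then $\langle y,w\rangle\le2s\|y\|_\infty\mathrm{TV}(w)$ for all $w$. Equivalently, $y\in2s\|y\|_\infty K$.*

**Proof.** In one of the squares $Q$, join each ordered pair of pixels by a path along a row and then along a column. An edge is used by at most $s^3$ pairs. Hence, if $w_Q$ is the mean of $w$ on $Q$, then $\sum_Q|w-w_Q|$ is at most $s$ times the sum of the absolute differences of $w$ over the edges of $Q$. The sum of these differences over the whole grid is at most $2\,\mathrm{TV}(w)$. □

**Lemma 2.** *If $y\in\alpha K$, then for every image $x$,*
$$\|P_\alpha(x+y)-y\|^2\le2\alpha\,\mathrm{TV}(x),\tag{2.2}$$
$$\|P_\alpha(x+y)-y\|^2\le C\sum_j\min\big(\alpha^2,x(j)^2\big).\tag{2.3}$$

**Proof.** Let $v:=P_\alpha(x+y)$. The projection inequality $\langle x+y-v,y-v\rangle\le0$ gives $\|y-v\|^2\le\langle x,v-y\rangle\le2\alpha\,\mathrm{TV}(x)$.

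For (2.3), write $x=x'+x''$, where $x'$ consists of the $J$ entries with $|x(j)|>\alpha$. Write $y=\alpha\nabla^Tp$ with $|p(j)|_*\le1$. By changing $p$ at the at most $3J$ pixels where $\nabla x'\ne0$, we obtain a certificate $p'$ for $x'$. With $y':=\alpha\nabla^Tp'$ we have $\|y-y'\|^2\le C\alpha^2J$, and $P_\alpha(x'+y')=y'$ by (2.1). Therefore $\|v-y\|\le\|x''\|+2\|y-y'\|$. □

## 3. Wavelet packets of periodic textures

In this section we measure how a plane wave spreads over the subimages.

A *filter* of even length $L$ is a real sequence $h^0=(h_0,\dots,h_{L-1})$ with $\sum h_l=\sqrt2$ such that
$$D(x):=\Big|\sum_lh_l\exp(2\pi ilx)\Big|^2-1$$
satisfies the orthogonality condition $D(x+\frac12)=-D(x)$. Thus $D$ is an even trigonometric polynomial of degree at most $L-1$, with $|D|\le1$, $D(0)=1$, and $D(\frac14)=0$. The highpass filter is $h^1_l:=(-1)^lh_{L-1-l}$.

One step on sequences of length $m$ is an orthogonal matrix whose halves $M^0,M^1$ satisfy
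$$(M^\varepsilon y)(j)=\sum_lh^\varepsilon_l\,y(2j+l-l_0)\qquad\text{for }L\le j<m/2-L,\tag{3.1}$$
with a fixed shift $0\le l_0<L$. The other rows are arbitrary, subject to orthogonality. This covers periodized wavelets and the orthogonal interval transform of [5] without preconditioning.

A letter $(\varepsilon,\varepsilon')\in\{0,1\}^2$ acts on images by $M^\varepsilon\otimes M^{\varepsilon'}$. A word $\nu$ of length $|\nu|\le n$ produces a subimage $y_\nu$ of side $m_\nu:=N2^{-|\nu|}$. A *tree* is a set $\mathcal T$ of such words that contains exactly one prefix of each word of length $n$. The map $y\mapsto(y_\nu)_{\nu\in\mathcal T}$ is orthogonal. The *full tree* of depth $k$ consists of all words of length $k$.

The two-step method makes sense for every tree. Its error is
$$e:=\hat u-u=z-r,\qquad\text{where } r_\nu=P_{\beta_\nu}v_\nu,\quad v=P_\alpha f.\tag{3.2}$$
Since $r_\nu$ has sum zero,
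$$\|e_\nu\|^2\ge(m_\nu\bar z_\nu)^2.\tag{3.3}$$
The variables $m_\nu\bar z_\nu$, $\nu\in\mathcal T$, are independent and have law $N(0,\sigma^2)$.

For a $q$-periodic function $t$ on $\mathbb Z^2$, let $t^\nu$ be the $q$-periodic function obtained by using (3.1) for all $j\in\mathbb Z$. By induction on $|\nu|$, we have $t_\nu=t^\nu$ on the *interior* $[L,m_\nu-L)^2$. For $\chi_\omega(j):=\exp(2\pi i\,\omega\cdot j)$ and a word $\nu=((\varepsilon_l,\varepsilon_l'))_{0\le l<k}$, we get $\chi_\omega^\nu=a_\nu(\omega)\chi_{2^k\omega}$, where
$$|a_\nu(\omega)|^2=\prod_{l<k}\big(1+(-1)^{\varepsilon_l}D(2^l\omega_1)\big)\big(1+(-1)^{\varepsilon'_l}D(2^l\omega_2)\big).\tag{3.4}$$

For $0<s\le1$ put
$$\phi_s(x):=-\log_2\frac{(1+D(x))^s+(1-D(x))^s}{2}.$$
Concavity and subadditivity of the $s$th power give $0\le\phi_s\le1-s$. For rational $x$, the orbit $2^lx \bmod 1$ ends in a cycle. Let $\Gamma_s(x)$ be the mean of $\phi_s$ over this cycle, and define
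$$\gamma(\omega):=\sup_{0<s\le1}\frac{\Gamma_s(\omega_1)+\Gamma_s(\omega_2)}2,\qquad \gamma_q:=\min_{\omega\in q^{-1}\mathbb Z^2}\gamma(\omega).\tag{3.5}$$
For $x\in q^{-1}\mathbb Z$ we have $|\sum_{l<k}\phi_s(2^lx)-k\Gamma_s(x)|\le C$, uniformly in $k$ and $s$.

**Lemma 3.** *For $\omega\in q^{-1}\mathbb Z^2$ and $0\le k\le n$,*
$$\sum_{|\nu|=k}\sum_j\min\big(1,|(\chi_\omega)_\nu(j)|^2\big)\le C\big(N2^{-k\gamma_q}+2^k\big)^2.$$

**Proof.** Consider first the one-dimensional wave of frequency $x\in q^{-1}\mathbb Z$. By the one-dimensional form of (3.4), the $2s$th powers of the moduli of its interior coefficients sum to at most $CN2^{-k\Gamma_s(x)}$. For $s=1$ this sum equals the number of interior coefficients. By orthogonality, the energy of the remaining coefficients therefore equals their number, which is at most $2L2^k$. By Hölder's inequality, their $2s$th powers also sum to at most $2L2^k$.

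Each two-dimensional coefficient is a product of two one-dimensional ones. Divide the products into four groups according to which factors are interior. In each group use $\min(1,|a|^2)\le|a|^{2s}$ and optimize $s$ separately. The claim follows because $\gamma(\omega)$, $\gamma((\omega_1,\omega_1))$, and $\gamma((\omega_2,\omega_2))$ are all at least $\gamma_q$. □

**Lemma 4.** *Let $q$ be odd, let $d\ge1$ satisfy $2^d\equiv1\pmod q$, and let $\omega\in q^{-1}\mathbb Z^2$. If all words of a tree $\mathcal T$ have length at most $k$, then*
$$\sum_{\nu\in\mathcal T,\ |a_\nu(\omega)|\ge2^{-d}}m_\nu^2\ \ge\ c\,(k+1)^{-3/2}N^24^{-k\gamma(\omega)}.$$

**Proof.** Let $J:=\lfloor k/d\rfloor+1$, and choose uniformly a word of $J$ blocks of $d$ letters. It has the prefix $\nu\in\mathcal T$ with probability $m_\nu^2/N^2$. The contributions $X_1,\dots,X_J$ of the blocks to (3.4) are independent copies of a variable $X\ge0$ with finitely many values and $\mathbb EX=1$.

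The function $\Lambda(s):=\mathbb E[X^s;X>0]$ is convex on $[0,1]$, and its minimum is $\theta:=4^{-d\gamma(\omega)}$. Since $\Lambda(0)\le1=\Lambda(1)$, the minimum is attained at some $s\in[0,1)$. Let $\mathbb Q$ be the law under which the blocks are independent, each with density $X^s1_{X>0}/\theta$. With $\Sigma:=\sum_b\ln X_b$ we have
$$\mathbb P(X_1\cdots X_J\ge1)=\theta^J\,\mathbb E_{\mathbb Q}\big[\exp(-s\Sigma);\ \Sigma\ge0\big].$$

If $s=0$, then $\mathbb E_{\mathbb Q}\ln X\ge0$, and the last expectation is at least $c$ for large $J$. If $s>0$, then $\mathbb E_{\mathbb Q}\ln X=0$. In that case either $\Sigma=0$ almost surely, or the Berry–Esseen theorem gives $\mathbb Q(0\le\Sigma\le C)\ge cJ^{-1/2}$ for large $J$. Since $\mathbb P(X\ge1)>0$, we obtain
$$\mathbb P(X_1\cdots X_J\ge1)\ge cJ^{-1/2}\theta^J\qquad\text{for all }J\ge1.$$

If the product is at least $1$, rotate the blocks cyclically so as to start just after a smallest partial product. All partial products are then at least $1$. Hence this last event has probability at least $cJ^{-3/2}\theta^J$. One letter multiplies $|a_\nu|$ by at most $2$, so on this event every prefix satisfies $|a_\nu(\omega)|\ge2^{-d}$. □

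## 4. Error bounds for the two-step method

In this section we bound the error from both sides in terms of the subimages of the texture. Put $\lambda:=C_0(\log N)^{3/2}$, where $C_0$ is a sufficiently large constant.

**Theorem 1.** *Let $u=u_0+t$, where $t$ is $q$-periodic, has mean zero over a period, and satisfies $\|t\|_\infty\le2B$.*

(a) *For every $\alpha\ge\lambda$, we have $\mathbb E\|P_\alpha f-t-z\|^2\le C(N+\alpha\,\mathrm{TV}(u_0))$.*

(b) *Suppose that $\mathrm{TV}(u_0)\le BN$, $\alpha=\lambda/0.8$, and $\beta_\nu=\lambda$ for all $\nu$. Then for every tree $\mathcal T$ and all real numbers $b_\nu$,*
$$\mathbb E\|e\|^2\le C\log^3N\,\Big(N+\#\mathcal T+\sum_{\nu\in\mathcal T}\sum_j\min\big(1,|t_\nu(j)-b_\nu|^2\big)\Big).$$

**Proof.** Let $\mathsf A_s$ denote averaging over dyadic squares of side $s$. Let $\mathcal E$ be the event that
$$\|\mathsf A_sz_\nu\|_\infty\le4\sigma\sqrt{\ln N}/s$$
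for all words $\nu$, including the empty word, and all dyadic $s\le m_\nu$. There are at most $2(n+1)N^2$ squares to consider, so $\mathbb P(\mathcal E^c)\le CN^{-5}$.

Apply Lemma 1 to each term of $z_\nu-\bar z_\nu=\sum_s(\mathsf A_{s/2}-\mathsf A_s)z_\nu$. There are at most $n$ terms, so on $\mathcal E$ we have $z_\nu-\bar z_\nu\in\frac\lambda2K$ for all $\nu$.

(a) Tile $\Omega_N$ from a corner by $q\times q$ squares. Let $t'$ equal $t$ on the complete tiles and $0$ elsewhere. Then $\|t-t'\|^2\le CN$, and $t'\in\frac\lambda2K$ by Lemma 1. On $\mathcal E$, apply (2.2) with $x=u_0$ and $y=t'+z-\bar z$. Together with nonexpansiveness, this gives
$$\|P_\alpha f-t-z\|\le\sqrt{2\alpha\,\mathrm{TV}(u_0)}+2\|t-t'\|+N|\bar z|.$$
On $\mathcal E^c$, inequality (2.2) with $y=0$ bounds the same quantity by $\sqrt{2\alpha\,\mathrm{TV}(u_0)}+2\|t+z\|$. By the Cauchy–Schwarz inequality, $\mathbb E[\|t\|^2+\|z\|^2;\mathcal E^c]\le C$. This proves (a).

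(b) Define $e'$ by $e'_\nu:=z_\nu-P_\lambda(t_\nu+z_\nu)$. By (3.2), $\|e\|\le\|v-t-z\|+\|e'\|$, and (a) controls the first term. On $\mathcal E$, inequality (2.3) with $x=t_\nu-b_\nu$ and $y=z_\nu-\bar z_\nu$ gives
$$\|e'_\nu\|^2\le C\log N+C\lambda^2\sum_j\min\big(1,|t_\nu(j)-b_\nu|^2\big).$$
On $\mathcal E^c$ we use $\|e'\|\le\|z\|+\|t+z\|$. □

The lower bound must cover every $\alpha$, including values for which the first step mixes texture and noise nonlinearly. We show that the first step either retains a fixed amount of noise per pixel or leaves an almost periodic texture in the *expected* residual.

For a periodic function $\tau$, let $A(\tau)$ be the standard deviation of its values over a period.

**Theorem 2.** *Fix a $q$-periodic function $t$ and numbers $\eta,\delta>0$, and let $u=t$. For every $N$, every tree $\mathcal T$, and all nonrandom $\alpha,\beta_\nu\ge0$, there is a $q$-periodic function $\tau$ with $\|\tau-t\|_\infty\le\eta$ such that*
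$$\mathbb E\|e\|^2\ge c\sum_{\nu\in\mathcal T,\ A(\tau^\nu)\ge\delta}m_\nu^2\ -\ CN\log^3N.$$

**Proof.** Adding a constant to $t$ and $\tau$ changes neither $e$ nor $A(\tau^\nu)$, so we assume that $t$ has mean zero. A constant $\alpha_0$ will be fixed in Step 2.

*Step 1: the case $\alpha\le\alpha_0$.* Fix a pixel $j$. Vary only $z(j)$, and denote derivatives with respect to it by a dot. They exist almost everywhere.

Firm nonexpansiveness gives $\|\dot v\|^2\le\dot v(j)$, whence $0\le\dot v(j)\le1$. The map $v\mapsto r$ is nonexpansive, so
$$\dot r(j)\le\|\dot v\|\le\sqrt{\dot v(j)}\le\tfrac12\big(1+\dot v(j)\big).$$
Since $|v(j)|\le4\alpha$, the integral of $\dot v(j)$ over $z(j)\in\mathbb R$ is at most $8\alpha$. The Gaussian density is symmetric and decreases away from $0$. Hence $\mathbb E\dot v(j)\le\mathbb P(|z(j)|\le4\alpha)$. Gaussian integration by parts yields
$$\mathbb E[z(j)e(j)]=\sigma^2\,\mathbb E[1-\dot r(j)]\ge\tfrac12\sigma^2\,\mathbb P(|z(j)|>4\alpha_0).$$
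By the Cauchy–Schwarz inequality, $\mathbb E\|e\|^2\ge cN^2$. As $\sum_\nu m_\nu^2=N^2$, the theorem holds in this case with $\tau=t$.

*Step 2: the expected residual for $\alpha>\alpha_0$.* We construct a $q$-periodic $\tau$ with $\|\tau-t\|_\infty\le\eta$ such that
$$\rho:=\mathbb Ev-\tau\quad\text{satisfies}\quad\|\rho\|^2\le CN\log^3N.\tag{4.1}$$
If $\alpha\ge\lambda$, take $\tau=t$ and use Theorem 1(a) with $u_0=0$.

Suppose that $\alpha<\lambda$. Extend $f=t+z$, with further independent noise, to the discrete torus of side $N':=2qN$. Let $g'$ be the ROF solution on the torus, defined with periodic differences. Put $v':=f-g'$ and $\tau:=\mathbb Ev'$. By uniqueness and translation invariance, $\tau$ is $q$-periodic.

The function $t-\tau=\mathbb Eg'$ has mean zero. Comparing $g'$ with $0$ in the minimization, we find that on the torus
$$\mathrm{TV}(t-\tau)\le\mathbb E\,\mathrm{TV}(g')\le\frac{\mathbb E\|f\|^2}{2\alpha}\le\frac{CN'^2}{\alpha}.$$
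Each difference of $t-\tau$ is repeated $(N'/q)^2$ times. Hence $\|t-\tau\|_\infty\le C_1/\alpha$, and we fix $\alpha_0:=C_1/\eta$.

It remains to compare $v'$ with $v$. Restrict to $\Omega_N$ the torus certificate that represents $v'$ in (2.1). Change it in the first row and column so that it becomes a certificate $p$ for $g'|_{\Omega_N}$. Then $v'':=\alpha\nabla^Tp$ agrees with $v'$ except on the outermost pixels of $\Omega_N$. Thus $\|v''-v'\|\le C\alpha\sqrt N$ on $\Omega_N$.

On $\Omega_N$ we also have $v''=P_\alpha(g'+v'')$ and $v=P_\alpha(g'+v')$. Therefore $\|v-v'\|\le2\|v''-v'\|\le C\lambda\sqrt N$, and (4.1) follows.

*Step 3: one subimage.* Let $\nu\in\mathcal T$ satisfy $A:=A(\tau^\nu)\ge\delta$. Write $m:=m_\nu$ and $\beta:=\beta_\nu$. We claim that
$$\mathbb E\|e_\nu\|^2+\|\rho_\nu\|^2\ge cm^2.\tag{4.2}$$
Summing (4.2) over $\nu$ and using (4.1) will complete the proof.

For bounded $m$, the claim follows from (3.3). For large $m$, choose a square $I$ in the interior whose side $\ell\ge m/2$ is a multiple of $q$. Write $\tau^\nu=b+A\psi$, where $b$ is constant and $\psi$ has mean $0$ and mean square $1$ over a period. Then $\|\psi\|_\infty\le q$.

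We may assume that
$$(\mathbb E\|e_\nu\|^2)^{1/2}+\|\rho_\nu\|\le\delta\ell/2,\tag{4.3}$$
since otherwise (4.2) holds. Put $y:=(w_\nu-b)1_I$. Because $w_\nu=v_\nu-z_\nu+e_\nu$, on $I$ we have
$$y=A\psi+\rho_\nu+(v_\nu-\mathbb Ev_\nu)-z_\nu+e_\nu .$$
Each entry of $v_\nu$ is a $1$-Lipschitz function of $z$, so its variance is at most $\sigma^2$ by (1.2). Using (4.3) and $A\ge\delta$, we obtain
$$\mathbb E\|y\|^2\le CA^2\ell^2,\qquad\mathbb E\langle y,\psi1_I\rangle\ge A\ell^2/2.$$
Lemma 1, applied to $\psi1_I$, now gives $\mathbb E\,\mathrm{TV}(y)\ge A\ell^2/(4q^2)$.

Write $r_\nu=\beta\nabla^Tp$, where $p$ is a certificate for $w_\nu$. Except at $O(\ell)$ pixels along the border of $I$, the vector $\nabla y(j)$ equals $\nabla w_\nu(j)$ or $0$. At all such pixels, $p(j)\cdot\nabla y(j)=|\nabla y(j)|$. Applying the Cauchy–Schwarz inequality to the exceptional pixels, we get
$$\langle r_\nu,y\rangle\ge\beta\big(\mathrm{TV}(y)-C\sqrt\ell\,\|y\|\big).$$
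On the other hand, $r_\nu=z_\nu-e_\nu$ and (4.3) give $\mathbb E\|r_\nu1_I\|^2\le C\ell^2$. Taking expectations, we find
$$CA\ell^2\ge\beta A\big(\ell^2/(4q^2)-C\ell^{3/2}\big).$$
For large $m$ this forces $\beta\le C_2$, with $C_2$ independent of $A$. Then $\|r_\nu\|_\infty\le4C_2$, so $|e_\nu(j)|\ge(|z_\nu(j)|-4C_2)_+$ at every pixel. Hence $\mathbb E\|e_\nu\|^2\ge cm^2$, which proves (4.2). □

## 5. The error exponent for periodic textures

In this section we combine the preceding estimates to prove (1.1).

First we check that the minimax exponent on $\mathcal U$ is $1$. We may always move the mean of $t$ into $u_0$. Let $\Pi$ be the orthogonal projection onto the $q$-periodic images, and take $\alpha=\lambda$. The estimator $g+\Pi v$ has error
$$\Pi z-(\mathrm{Id}-\Pi)(v-t-z).$$
By Theorem 1(a), its mean square error is at most $CN^{-1}\log^{3/2}N$.

Conversely, $\mathcal U$ contains all images supported on one row with values $\pm B/4$ there. If the signs are chosen independently and uniformly, every estimator has expected squared error at least $c$ at each of these $N$ pixels. Thus no estimator has worst-case mean square error below $c/N$. In particular, the lower bound in (1.1) holds when $\gamma_q=1$.

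**Theorem 3.** *Let $\kappa_q=2\gamma_q/(1+\gamma_q)$.*

(a) *For the full tree of depth $k=\lfloor n/(1+\gamma_q)\rfloor$, with $\alpha=\lambda/0.8$ and $\beta_\nu=\lambda$,*
$$\sup_{u\in\mathcal U}N^{-2}\,\mathbb E\|\hat u-u\|^2\le CN^{-\kappa_q}\log^3N.$$

(b) *If $\gamma_q<1$, there is $\omega\in q^{-1}\mathbb Z^2$ such that the following holds for $u(j)=B\cos(2\pi\omega\cdot j)$. With probability tending to $1$ as $N\to\infty$,*
$$N^{-2}\|\hat u-u\|^2\ge cN^{-\kappa_q}\log^{-3}N$$
*simultaneously for all full trees and all parameters $\alpha,\beta_\nu\ge0$.*

**Proof.** Put $S:=N^{2-\kappa_q}=N^{2/(1+\gamma_q)}\ge N$.

(a) Expand $t$ into its $q^2$ Fourier modes. Theorem 1(b) and Lemma 3 give
$$\mathbb E\|e\|^2\le C\log^3N\,\big(N+4^k+N^24^{-k\gamma_q}\big)\le CS\log^3N.$$

(b) Choose $\omega$ with $\gamma(\omega)=\gamma_q$. Doubling $\omega$ does not change $\gamma(\omega)$, so we may replace $q$ by its odd part. Since $\gamma(0)=1$, we have $\omega\notin\mathbb Z^2$.

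Take $d$ as in Lemma 4, and apply Theorem 2 with $\eta=B/4$ and $\delta=2^{-d}B/4$. The Fourier coefficient of $\tau$ at $\omega$ has modulus at least $B/4$. As $q$ is odd, doubling permutes the nonzero frequencies. Parseval's identity therefore gives $A(\tau^\nu)\ge|a_\nu(\omega)|B/4$. By Lemma 4,
$$\mathbb E\|e\|^2\ge c(k+1)^{-3/2}N^24^{-k\gamma_q}-CN\log^3N\tag{5.1}$$
for all nonrandom parameters and all trees whose words have length at most $k$.

Consider first the full trees with $4^k\ge S\log^{-3}N$. By (3.3) and Chebyshev's inequality, with probability at least $1-8\cdot4^{-k}$ we have $\|e\|^2\ge\sigma^24^k/2$ for all parameters. The sum of the failure probabilities over these $k$ tends to $0$.

Now let $4^k<S\log^{-3}N$. Then $N^24^{-k\gamma_q}\ge S$. Since $S/N$ is a positive power of $N$, (5.1) gives $\mathbb E\|e\|^2\ge cS\log^{-3/2}N$ for large $N$. By (3.2), $\|e\|$ is a $2$-Lipschitz function of $z$. Hence (1.2) yields, for fixed parameters,
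$$\mathbb P\big(\|e\|^2\le cS\log^{-3/2}N\big)\le\exp\big(-cS\log^{-3/2}N\big).\tag{5.2}$$

To make this uniform, we round the parameters. With probability tending to $1$ we have $\|f\|\le N^2$. Every input $y$ of a projection in (3.2) then satisfies $\|y\|\le N^2$. By Lemma 1, $P_ay$ does not depend on $a$ for $a\ge2N^3$. Moreover, (2.1) implies
$$\|P_ay-P_{a'}y\|^2\le(a'-a)\big(\mathrm{TV}(R_ay)-\mathrm{TV}(R_{a'}y)\big)\le4N|a-a'|\,\|y\|.$$
Thus truncating every parameter to $[0,2N^3]$ and rounding it to a multiple of $N^{-5}$ changes $e$ by at most $4$ in norm.

For each $k$ there are $(2N^8+1)^{4^k+1}$ rounded choices. Over the depths under consideration, their total number is at most $\exp(CS\log^{-2}N)$. A union bound in (5.2) finishes the proof. □

Thus the relation $\alpha=\beta_\nu/0.8$ used in [10] already gives the best exponent, provided the depth grows with $N$ as in (a). The next result treats fixed depths and trees that are not full.

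**Theorem 4.** (a) *Fix a periodic texture $u=t$ and the full tree of a fixed depth $k$. If $t$ has period $2^k$ in each variable, the parameters of Theorem 1(b) give $N^{-2}\mathbb E\|e\|^2\le CN^{-1}\log^3N$. Otherwise, $N^{-2}\mathbb E\|e\|^2\ge c$ for all large $N$ and all nonrandom parameters.*

(b) *Suppose that $\gamma_q<1/2$. For the plane wave of Theorem 3(b), all large $N$, and all nonrandom trees and parameters,*
$$N^{-2}\,\mathbb E\|e\|^2\ge cN^{-2\gamma_q}\log^{-3/2}N.$$
*For the Haar transform, a tree depending only on $q$ and $N$, with the parameters of Theorem 1(b), gives $N^{-2}\mathbb E\|e\|^2\le CN^{-2\gamma_q}\log^4N$ on $\mathcal U$.*

**Proof.** (a) Shifting $t$ by $2^k$ shifts each $t^\nu$ by $1$, and the filter bank is invertible. Hence $t$ has period $2^k$ if and only if all $t^\nu$ with $|\nu|=k$ are constant. In that case each $t_\nu$ is constant outside $O(N)$ pixels, and Theorem 1(b) applies.

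Otherwise some $A(t^\nu)$ is positive. Apply Theorem 2 with $\delta=A(t^\nu)/2$ and with $\eta$ so small that $A(\tau^\nu)\ge\delta$.

(b) The lower bound is (5.1) with $k=n$.

For the Haar transform, $t_\nu=t^\nu$ at all pixels. Starting from the empty word, split $\nu$ whenever $|\nu|<n$ and $m_\nu|a_\nu(\omega)|>1$ for some $\omega\in q^{-1}\mathbb Z^2$. Fix $\omega$ and $s$, and put $\Gamma:=(\Gamma_s(\omega_1)+\Gamma_s(\omega_2))/2\le1-s$. With $m=N2^{-k}$, the number of words of length $k$ for which $m|a_\nu(\omega)|>1$ is at most
$$m^{2s}\sum_{|\nu|=k}|a_\nu(\omega)|^{2s}\le Cm^{2s}4^{k(1-\Gamma)}\le CN^{2-2\Gamma}.$$
Optimizing $s$ and summing over $k$ and the $q^2$ frequencies, we get $\#\mathcal T\le CN^{2-2\gamma_q}\log N$. Each $\nu\in\mathcal T$ has $m_\nu=1$ or $\|t_\nu\|\le C$. Theorem 1(b) now gives the upper bound. □

## 6. Choice of the filter

In this section we ask how far a better filter can improve the exponent. Put $\gamma_*:=\inf_q\gamma_q$ and $\kappa_*:=\inf_q\kappa_q$, so that $1-\kappa_*=(1-\gamma_*)/(1+\gamma_*)$.

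We use the following family of filters. Let $W\not\equiv0$ be an even polynomial of degree at most $L-2$ that is nonnegative on $[-1,1]$. By the Fejér–Riesz factorization,
$$D(x)=\int_0^{\cos2\pi x}W(y)\,dy\Big/\int_0^1W(y)\,dy\tag{6.1}$$
comes from a filter of length $L$, padded with zeros if necessary. The Daubechies filter corresponds to $W(y)=(1-y^2)^{L/2-1}$; see [7, Chap. 6].

**Theorem 5.** (a) *For the Haar filter, $\kappa_*=\kappa_3=0.095\ldots$.*

(b) *Let $L\ge4$, $d=\lceil\log_2L\rceil$, and $q=2^d+1$. Then every filter of length $L$ satisfies*
$$\kappa_q\le1-\frac1{2d-1}.$$

(c) *There are filters of length $L$ with $1-\kappa_*=(1+o(1))/(2\log_2L)$ as $L\to\infty$.*

(d) *For each Daubechies filter, $\kappa_q=1$ if and only if $q$ is a power of two. For these filters, $1-\kappa_*=(1+o(1))/\log_2L$ as $L\to\infty$.*

**Proof.** (a) Here $D(x)=\cos2\pi x$. Let $y$ be the mean of $D^2$ over a cycle. Since $D(2x)=2D(x)^2-1$, the mean of $D$ is $2y-1$. Averaging $(2D+1)^2\ge0$ gives $y\ge1/4$.

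The function
$$G_s(y):=\tfrac12\big[(1+\sqrt y)^s+(1-\sqrt y)^s\big]=\sum_{l\ge0}\binom s{2l}y^l$$
is positive, concave, and nonincreasing on $[0,1]$, because $\binom s{2l}\le0$ for $l\ge1$. By Jensen's inequality,
$$\Gamma_s(x)\ge-\log_2G_s(1/4)=\Gamma_s(1/3)$$
for every rational $x$. Hence
$$\gamma_*=\gamma_3=-\log_2\min_{0<s\le1}\tfrac12\big[(3/2)^s+(1/2)^s\big]=0.0500\ldots .$$

(b) Consider first any $d\ge2$ and $q=2^d+1$. Since $2^d\equiv-1\pmod q$ and $\phi_s$ is even,
$$d\,\Gamma_s(1/q)=\sum_{l<d}\phi_s(2^l/q).$$
One of these points is $x_0:=2^{d-2}/q=\frac14-\frac1{4q}$. By the inequality of arithmetic and geometric means, $\phi_s(x_0)\le-\frac s2\log_2(1-D(x_0)^2)$.

If $1-D(x_0)^2\ge4^{1-d}$, this term is at most $s(d-1)$. The other $d-1$ terms are each at most $1-s$. We have proved that
$$1-D(x_0)^2\ge4^{1-d}\quad\Longrightarrow\quad\gamma_q\le1-1/d.\tag{6.2}$$

Now let $d=\lceil\log_2L\rceil$, so that $L-1\le q-2$. For a real trigonometric polynomial of period $1$ and degree at most $L-1$ with $|D|\le1$, the Bernstein–Szegő inequality [2, Chap. 5] states that $|D'|\le2\pi(L-1)\sqrt{1-D^2}$. Since $D(\frac14)=0$,
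$$|\arcsin D(x_0)|\le\frac{\pi(L-1)}{2q}\le\frac\pi2-\frac\pi q .$$
As $q\ge5$, it follows that $\sqrt{1-D(x_0)^2}\ge\sin(\pi/q)\ge2/(q-1)=2^{1-d}$. Now (6.2) gives (b).

(c) Put $\ell:=\log_2L$. Suppose that, for some $0<\delta<1/4$,
$$1-|D(x)|\le2^{-\ell^3}\qquad\text{whenever }|\cos2\pi x|\ge\delta.\tag{6.3}$$
With $s=\ell^{-2}$, at these points we have $\phi_s\ge1-\log_2(2^s+2^{-\ell})=1-O(\ell^{-2})$.

Call the other points exceptional. If $x$ is exceptional, then $|\sin(2\pi2^lx)|\le2^l\delta$ for $l\ge1$. But $|\sin2\pi x'|>1/2$ at every exceptional point $x'$. Hence successive exceptional points of an orbit are at least $\log_2(1/\delta)-1$ steps apart. Since $\phi_s\ge0$ everywhere, (6.3) implies
$$1-\gamma_*\le\frac1{\log_2(1/\delta)-1}+O(\ell^{-2}).\tag{6.4}$$

Let $\delta:=\ell^4/L$ and $J:=\lfloor(L-2)/4\rfloor$. In (6.1) take $W(y):=T_J(1+\delta^2-y^2)^2$, where $T_J$ is the Chebyshev polynomial. On $[\delta,1]$ we have $W\le1$. On $[0,\delta/2]$ the argument of $T_J$ is at least $\cosh\delta$, so $W\ge\frac14\exp(2J\delta)$. Therefore
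$$1-|D(x)|\le8\delta^{-1}\exp(-2J\delta)\qquad\text{whenever }|\cos2\pi x|\ge\delta,$$
and (6.3) holds for large $L$. By (6.4) and (b), $1-\gamma_*=(1+o(1))/\ell$.

(d) We have $\phi_s\le1-s$. As $s\to0$, $\phi_s(x)$ tends to $1$ if $|D(x)|=1$ and to $0$ otherwise. Thus $\gamma_q=1$ if and only if $|D|=1$ on every cycle in $q^{-1}\mathbb Z/\mathbb Z$. For a Daubechies filter, $|D(x)|=1$ only when $2x\in\mathbb Z$. This proves the first assertion.

Next, $0\le W\le1$ on $[-1,1]$ and $\int_0^1W\ge cL^{-1/2}$. In the rest of this proof the constants are absolute. For $|\cos2\pi x|\ge\delta$ we get
$$1-|D(x)|\le C\sqrt L\exp\big(-\delta^2(L/2-1)\big).$$
Hence (6.3) holds with $\delta=\ell^2/\sqrt L$ for large $L$, and (6.4) gives $1-\gamma_*\le(2+o(1))/\ell$.

Conversely, $|D(x_0)|\le C\sqrt L\,|\cos2\pi x_0|\le C\sqrt L\,2^{-d}$. This is at most $1/2$ for some $d=\ell/2+O(1)$. By (6.2), $1-\gamma_*\ge(2+o(1))/\ell$. □

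Consequently, with full trees, an exponent of at least $1-\epsilon$ for every period requires filters of length $2^{(1+o(1))/(2\epsilon)}$ as $\epsilon\to0$, and such lengths suffice. Daubechies filters need length $2^{(1+o(1))/\epsilon}$.

For period three, (3.5) involves only $|D(1/3)|$. The table gives rounded exponents for short Daubechies filters. They should be compared with the minimax exponent $1$.

| Filter length $L$ | 2 | 4 | 6 | 8 |
|---|---|---|---|---|
| $\lvert D(1/3)\rvert$ | 1/2 | 11/16 | 203/256 | 1759/2048 |
| Exact exponent $\kappa_3$ for full trees | 0.095 | 0.19 | 0.27 | 0.34 |
| Upper limit $2\gamma_3$ for nonrandom trees | 0.100 | 0.21 | 0.32 | 0.41 |

The imperfect frequency localization of wavelet packets was found by Coifman, Meyer, and Wickerhauser [6] and studied further by Séré [16] and by Nielsen and Zhou [12]. Those works concern the size and spread of the basis functions. Theorem 3 gives an exact error exponent for a nonlinear denoising method, and Theorem 5 optimizes it asymptotically over all filters of a given length.

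Several of our tools are known. Cycles of the doubling map, notably $\{1/3,2/3\}$, are classical in the study of wavelet regularity; see the account of Cohen's method in [7, Chap. 7]. The transition width $L^{-1/2}$ of Daubechies filters is analyzed in [17], and the polynomial in Theorem 5(c) is of Dolph–Chebyshev type. The sum in (2.3) is the ideal risk of Donoho and Johnstone [8], and the proof of (2.3) uses the standard distance-to-subdifferential argument, as in [13]. The change of measure in Lemma 4 follows Cramér and Bahadur–Rao [1]. Restrictions of ROF solutions to squares are also used in [18].

Our results are asymptotic, with constants depending on the period, so they do not conflict with the PSNR gains reported in [10] for $512\times512$ images. We have not determined the logarithmic factors or treated biorthogonal filters. For trees that are not full, we have found the exact exponent only for the Haar transform with $\gamma_q<1/2$, and in the case $\gamma_q=1$, where full trees already attain the minimax exponent.
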